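# Turnpike theorem for terminal functionals in typical non-convex control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower limit at infinity of a utility function is maximized over the solutions of a differential inclusion. The inclusion has compact convex images and a compact convex domain, but its graph need not be convex. For every upper semi-continuous inclusion and a typical $C^k$ utility, all optimal solutions are shown to return, with bounded gaps, arbitrarily near each point of one non-empty set. For a continuous inclusion enlarged by a typical positive control margin, exactly one of two cases occurs. Either this set is minimal and all optimal solutions converge to it statistically, or some periodic optimal solution has an arc on which neither the velocity constraint nor the utility level is binding. In the first case, solutions whose utility never drops below the optimal value converge in the ordinary sense. Both cases occur in $R^3$ on non-negligible sets of problems with strongly concave utilities. "Typical" refers both to Baire category and to prevalence.

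*Keywords:* turnpike property, differential inclusions, terminal functional, maximin, generic property, prevalence

*2020 MSC:* 49J21, 34A60, 37B20.

## 1. Introduction

This paper deals with the turnpike property for the problem of maximizing $\liminf_{t\to\infty}u(x(t))$ over the solutions of a non-convex control system in continuous time. The property says that all optimal solutions follow one set, the turnpike, which depends on the problem and not on the initial state. General accounts can be found in [3, 19].

For integral functionals, a lack of convexity is often overcome by considering typical problems. We mention the generic turnpike theorems of Zaslavski [19] and the uniqueness theorems for optimal measures of Mañé [15] and Morris [17]. For recent work on typical periodicity, see [8, 20]. The uniqueness theorems exploit the fact that a long run average is linear in the occupation measure, so that the value is convex in the utility. The value of a terminal functional is a maximum of minima and has no such structure.

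Terminal functionals were introduced by Mamedov [12] and later used in turnpike theorems based on statistical convergence [13]. Mammadov and Evans [14] studied a class $\mathcal A$ of mappings which contains the linear mappings and those with convex graphs. For this class they proved that no bounded solution is better than the best stationary point if $u$ is quasi-concave. They also proved that optimal solutions converge to this point if it is unique and $u$ is strictly quasi-concave. Their Example 3.2 shows that, outside $\mathcal A$, the convex hull of a periodic solution may contain no stationary point. In a different setting, Moreira [16] proved that for a surface horseshoe and an open dense set of functions the same functional is optimized by a periodic orbit. These results all depend on a special structure of the dynamics.

Here we ask what remains of the turnpike theorem when no such structure is assumed. Theorem 3.1 shows that for any upper semi-continuous system and a typical utility there is a non-empty set $S$ which all optimal solutions keep visiting. Theorem 3.2 concerns continuous systems with a typical positive control margin. It identifies the only obstruction to $S$ being a turnpike, namely a periodic optimal solution with a *free arc*. This obstruction is stable in some problems. It is absent when the system contains a beneficial stock, such as environmental quality, and this gives a turnpike theorem with no convexity of the graph and no concavity of the utility (Corollary 3.3).

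The main tool is Lemma 4.3. It says, roughly, that a constraint which one optimal solution does not need can typically be tightened without destroying the other kinds of optimal behaviour. This is an analogue of generic strict complementarity in nonlinear programming [18]. Excluding countably many values of a monotone parameter is a familiar device, used for instance by Colonius and Kliemann [5] to compare control sets with chain control sets.

Section 2 describes the problem. The results and two examples are given in Section 3. Section 4 contains the lemmas and Section 5 the proofs.

## 2. Problem formulation and assumptions

Let $\Omega\subset R^n$, $n\ge2$, be a compact convex set with non-empty interior, and let $B$ be the closed unit ball. The mapping $a$ is defined on $\Omega$, is upper semi-continuous (u.s.c.) and has non-empty compact convex images. Given a continuous function $r\ge0$ on $\Omega$, called the *control margin*, consider the system

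$$\dot x(t)\in a_r(x(t)):=a(x(t))+r(x(t))B\quad\text{a.e.},\qquad x(t)\in\Omega. \tag{1}$$

The choice $r=0$ gives the original inclusion, which is assumed to have a solution on $[0,\infty)$.

### 2.1. Solutions and objective functional

Solutions are absolutely continuous. A solution defined on the whole line is called *complete*. The set of $\omega$-limit points of $x$ is denoted by $P(x)$. For a continuous function $u$ on $\Omega$ put

$$J(x)=\liminf_{t\to\infty}u(x(t)),\qquad V=V(u,r)=\sup J(x),$$

where the supremum is over all solutions on $[0,\infty)$. A solution is *optimal* if $J(x)=V$.

A solution defined on any interval is called *maximin* if $u(x(t))\ge V$ throughout that interval. Complete maximin solutions exist (Lemma 4.1). Hence every maximizer of $\min_{[0,T]}u(x(t))$ with free end points is maximin. A periodic solution is optimal if and only if it is maximin.

### 2.2. The turnpike set and free arcs

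Define the compact set

$$S=\bigcap\big\{\overline{x(R)}:\ x\text{ is a complete maximin solution}\big\}.$$

It may be empty, for instance when two disjoint cycles are optimal. We call $S$ *minimal* if a complete solution contained in $S$ passes through each of its points, and every such solution is dense in $S$.

**Definition 2.1.** A solution has a *$\delta$-free arc*, $\delta>0$, on an interval of length $\delta$ if on that interval

$$\dot x(t)+\delta B\subset a_r(x(t))\ \text{ a.e.},\qquad u(x(t))\ge V+\delta. \tag{2}$$

A *free arc* is a $\delta$-free arc for some $\delta>0$.

### 2.3. Typical problems

Fix $k\in\{0,1,\dots,\infty\}$. Put $E=C^k(\Omega)$ and $\mathcal P=\{(u,r)\in E\times E:\ r>0\}$.

A Borel subset of $E$ or $E\times E$ is *Haar null* if some Borel probability measure vanishes on all its translates [4, 9]. We call a set *negligible* if it is contained in a Borel set that is both meagre and Haar null. Countable unions of negligible sets are negligible. A property is *typical* if it holds outside a negligible set.

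For $k\ge2$ the functions with negative definite Hessian form an open subset of $E$. Thus the results apply, in particular, to typical strongly concave utilities.

## 3. Main results

**Theorem 3.1. (Common limit points)** *Let $r=0$. For typical $u\in E$ the set $S$ is non-empty and contains a point at which $u=V$.*

*For every $\varepsilon>0$ there are $\delta,T>0$ such that any solution satisfying $u\ge V-\delta$ on an interval of length $T$ comes within distance $\varepsilon$ of every point of $S$ during that interval. In particular, $S\subset P(x)$ for every optimal solution $x$.*

*The same assertions hold for typical $(u,r)\in\mathcal P$.*

**Theorem 3.2. (Turnpike property)** *Assume that $a$ is continuous in the Hausdorff metric. For typical $(u,r)\in\mathcal P$ exactly one of the following holds.*

**(T)** *The set $S$ is minimal. For every $\varepsilon>0$ there is $N(\varepsilon)<\infty$ such that every maximin solution, whatever its interval of definition, satisfies*

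$$\operatorname{meas}\{t:\ \operatorname{dist}(x(t),S)\ge\varepsilon\}\le N(\varepsilon). \tag{3}$$

*Every maximin solution on $[0,\infty)$ has $P(x)=S$. Every optimal solution converges to $S$ statistically:*

$$\lim_{T\to\infty}\frac1T\operatorname{meas}\{t\in[0,T]:\ \operatorname{dist}(x(t),S)\ge\varepsilon\}=0\quad\text{for all }\varepsilon>0. \tag{4}$$

**(F)** *Some periodic optimal solution has a free arc. In this case the periodic optimal solutions cover a set with non-empty interior, and so do not all have the same orbit.*

*Moreover, for typical $(u,r)$, every optimal solution has $P(x)=S$ provided that*

$$\sup\{J(\gamma):\ \gamma\text{ is a periodic solution with a }\delta\text{-free arc}\}<V\quad\text{for every }\delta>0. \tag{5}$$

The margin $r$ may be arbitrarily small in $C^k$. Statement (3) is the classical finite horizon form of the turnpike property, with a bound independent of the horizon. We do not determine whether $S$ can be aperiodic on a non-negligible set of problems.

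Case (F) is impossible if unused capacity can be stored and turned into utility. A similar idea lies behind the regularity assumptions of maximin growth theory [2]. Suppose that for some unit vector $p$ and some $L>0$

$$a(x)\subset a(x+\eta p)+L\eta\,[-p,p]\quad\text{whenever }\eta\ge0\text{ and }x,\,x+\eta p\in\Omega. \tag{6}$$

This means that a larger stock $p\cdot x$ does not restrict the motion of the other coordinates, and that it changes its own rate of growth by a Lipschitz amount. For example, (6) holds for the systems

$$\dot y=f(y,v),\qquad \dot z=g(y,z,v),\qquad v\in U,$$

with $z$ scalar, $g$ Lipschitz in $z$, and $p$ the direction of the $z$-axis.

**Corollary 3.3.** *Let $a$ be continuous and satisfy (6). Outside a negligible subset of $\mathcal P$, case (T) holds for every pair $(u,r)$ such that $u$ is strictly increasing in the direction $p$, $r$ is non-decreasing in that direction, and all periodic solutions of (1) lie in $\operatorname{int}\Omega$.*

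The stationary turnpike of [14] fits into this picture as follows. Suppose that $V$ is attained at a stationary point $x^*$, that is, $0\in a(x^*)$ and $u(x^*)=V$. The constant solution shows that $S\subset\{x^*\}$. By Theorem 3.1, for typical $u$ such a point is unique and $S=\{x^*\}$.

For quasi-concave $u$, the value is attained at a stationary point if $a\in\mathcal A$ [14]. This is also so for every $a$ if $n=2$. Indeed, for a planar u.s.c. inclusion with compact convex images, a bounded $\omega$-limit set contains a stationary point or a closed trajectory, and the closed region bounded by a simple closed trajectory contains a stationary point [7, §13]. Applying this to $a$, extended to the plane by nearest point projection, we find a stationary point in $\operatorname{co}P(x)$. Thus the planar question raised in [14, Section 3] has a positive answer by the classical theory.

The next examples show that both cases of Theorem 3.2 occur in $R^3$ with strongly concave utilities. We write $(\rho,\vartheta)$ for the polar coordinates of $(x_1,x_2)$, and $s_+=\max\{s,0\}$.

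**Example 3.4. (A non-stationary turnpike)** Let $k\ge1$, $\Omega=\{\rho\le2,\ |x_3|\le5\}$ and

$$a(x)=\big\{\big(x_1(1-\rho^2)-x_2,\ \ x_2(1-\rho^2)+x_1,\ \ \rho^2-x_3\big)\big\}.$$

Condition (6) holds with $p=(0,0,1)$ and $L=1$. For $r<1$ all velocities point strictly inwards on $\partial\Omega$, so periodic solutions lie in $\operatorname{int}\Omega$.

Consider the open set of pairs for which $u$ is $C^1$-close to $x_3-|x|^2/20$, $r$ is small and $\partial r/\partial x_3>0$. By Corollary 3.3, case (T) is typical in this set. The cycle $\rho=1$, $x_3=1$ has utility close to $0.9$. All stationary points are near the origin and have utility close to $0$. Hence $S$ contains no stationary point.

**Example 3.5. (A stable free arc)** Let $\Omega=\{\rho\le2,\ |x_3|\le1\}$ and

$$g(x)=20\big[(\tfrac12-\rho)_++(-x_1)_+(1-\rho)\big],$$

$$a(x)=(-x_2,\,x_1,\,g(x))+10\,(x_1-\tfrac12)_+\{v\in B:\ x_1v_2=x_2v_1\}.$$

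This mapping is continuous, and the unit circle in the plane $x_3=0$ is a solution. We show that (F) holds for *all* $(u,r)\in\mathcal P$ such that $\bar r=\max r$ is small and $u$ differs from $x_1-|x|^2/10$ by less than $0.1$.

Take a complete maximin solution. Where $x_1\le1/2$ we have $|\dot\rho|\le\bar r$. If $\rho\le0.4$ at some time, then $\rho\le0.45$ and $\dot x_3\ge1-\bar r$ for a further time $0.05/\bar r$. This is impossible for small $\bar r$. Thus $\rho>0.4$ and $\dot\vartheta=1+O(\bar r)$.

During a half-turn in $\{x_1\le0\}$ the radius is $\rho_0+O(\bar r)$ for some constant $\rho_0$, and $x_3$ changes by

$$20\big[\pi(\tfrac12-\rho_0)_++2\rho_0(1-\rho_0)\big]+O(\bar r).$$

This change is at most $2$ in absolute value, so $|\rho-1|<0.1$ throughout the half-turn. Evaluating $u$ at $\vartheta=\pi$ gives $V\le-0.8$.

Close this half-turn by a path in $\{x_1\ge0\}$ with $\dot\vartheta=1$. Keep $(\rho,x_3)$ constant for $\pi/6\le|\vartheta|\le\pi/2$, and let it vary affinely for $|\vartheta|\le\pi/6$. On the latter part $(\rho,x_3)$ moves with speed less than $2$, while $10(x_1-\frac12)>2.7$. Since $g=0$ on the path, it solves the inclusion with zero margin. Also $u>-0.4$ on the path. We have obtained a periodic optimal solution with a free arc.

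## 4. Preliminary lemmas

We use the standard compactness property of u.s.c. inclusions with compact convex images [1, 7]. Let $r_i\to r$ uniformly, and let $x_i$ solve (1) with margin $r_i$ on intervals whose end points converge. Then the $x_i$ have a common Lipschitz constant, and a subsequence converges locally uniformly to a solution with margin $r$ on the limit interval.

**Lemma 4.1.** *A complete maximin solution exists. The function $V$ is non-decreasing in $u$ and in $r$, is upper semi-continuous in the uniform norm, and satisfies $V(u+c,r)=V(u,r)+c$ for constants $c$.*

**Proof.** Let $(u_i,r_i)\to(u,r)$ and $V(u_i,r_i)\to c$. After shifting time, we have solutions $x_i$ with margin $r_i$ such that $u_i(x_i(t))\ge V(u_i,r_i)-1/i$ for $t\ge-i$. A limit of these is a complete solution with margin $r$ on which $u\ge c$. Hence $V(u,r)\ge c$, which is upper semi-continuity. A constant sequence gives the first assertion. The remaining assertions follow from the definition. □

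**Lemma 4.2.** *For any $(u,r)$ and $\varepsilon>0$ there are $\delta,T>0$ such that any solution with $u\ge V-\delta$ on an interval of length $T$ comes within $\varepsilon$ of every point of $S$ during that interval.*

**Proof.** Otherwise there are solutions $x_i$ on $[-i,i]$ and points $z_i\in S$ such that $u(x_i(t))\ge V-1/i$ and $|x_i(t)-z_i|\ge\varepsilon$ for all $t$. In the limit we obtain a complete maximin solution that stays at distance at least $\varepsilon$ from a point of $S$. This contradicts the definition of $S$. □

Let $\Theta$ stand for either $E\times\{0\}$ or $\mathcal P$, and write $\theta=(u,r)$. A *direction* is a non-zero pair $h$ of non-negative functions in $E$, whose second component is zero if $\Theta=E\times\{0\}$. We say that $h$ is *inactive* at $\theta$ if

$$\theta-sh\in\Theta\quad\text{and}\quad V(\theta-sh)=V(\theta)\qquad\text{for some }s>0.$$

By monotonicity the same then holds for all smaller $s>0$.

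**Lemma 4.3.** *Let $h$ be a direction. Let $A\subset\Theta\times R$ be a Borel set such that $(\theta,c)\in A$ implies $(\theta+sh,c)\in A$ for all $s\ge0$. Then typical $\theta\in\Theta$ has the following property:*

$$h\text{ is inactive at }\theta\ \text{ and }\ (\theta,V(\theta))\in A\quad\Longrightarrow\quad(\theta-sh,V(\theta))\in A\ \text{ for some }s>0. \tag{7}$$

**Proof.** Let $Z$ be the set where (7) fails. Both in (7) and in the definition of an inactive direction it is enough to consider $s=1/m$ with integer $m$. Since $V$ is a Borel function, $Z$ is a Borel set.

Consider a line $\ell$ parallel to $h$, ordered in the direction of $h$. The function $V$ is monotone on $\ell\cap\Theta$. Therefore only countably many of its values are taken on non-degenerate intervals. If $\theta\in Z\cap\ell$, then $c=V(\theta)$ is one of these values, because $h$ is inactive at $\theta$. Moreover, $\theta$ is the least point of the set $\{\theta'\in\ell:(\theta',c)\in A\}$. Thus $\theta$ is determined by $c$, and $Z\cap\ell$ is countable.

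It follows that the uniform measure on the segment $[0,h]$ vanishes on every translate of $Z$, so $Z$ is Haar null. Next, write the ambient space as the product of $Rh$ and a closed hyperplane. A Borel subset of a product of Polish spaces is meagre if all its sections are meagre (the Kuratowski–Ulam theorem [11, Theorem 8.41]). Hence $Z$ is meagre. □

Enumerate as $U_1,U_2,\dots$ the open balls with rational centres and radii that meet $\Omega$. Let $K_j$ be the concentric closed ball with half the radius of $U_j$. Choose $\varphi_j\in C^\infty(R^n)$ with $0\le\varphi_j\le1$ and $\{\varphi_j>0\}=U_j$.

In the next two lemmas $a$ is continuous and $\theta=(u,r)\in\mathcal P$ is fixed.

**Lemma 4.4.** *For every $\delta>0$ there is $\sigma>0$ with the following property. Let $x^1,x^2$ be $\delta$-free arcs on $[0,\delta]$, possibly equal. Let $y:[0,\delta]\to\Omega$ be absolutely continuous, and suppose that*

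$$|y(t)-x^i(t)|\le\sigma\quad(i=1,2),\qquad\operatorname{dist}\big(\dot y(t),[\dot x^1(t),\dot x^2(t)]\big)\le\delta/4\ \text{ a.e.}$$

*Then $y$ is a solution of (1) and satisfies (2) with $\delta/2$ in place of $\delta$.*

**Proof.** For $|q|=1$ put $H(x,q)=\max\{q\cdot v:v\in a_r(x)\}$. By uniform continuity, we can choose $\sigma$ so that $u$ and all the functions $H(\cdot,q)$ vary by at most $\delta/4$ between points at distance at most $\sigma$. Then $u(y(t))\ge V+\delta/2$. For almost every $t$ and all unit $q$ we have

$$q\cdot\dot x^i(t)+\delta\le H(x^i(t),q)\le H(y(t),q)+\delta/4,\qquad i=1,2.$$

Consequently $q\cdot\dot y(t)+\delta/2\le H(y(t),q)$. Since $a_r(y(t))$ is closed and convex, it contains $\dot y(t)+(\delta/2)B$. □

Define $A_j\subset\mathcal P\times R$ as follows. A triple $(u',r',c)$ belongs to $A_j$ if for every $N\ge2$ there are times $t_1,\dots,t_N$ and a solution $x$ on $[t_1,t_N]$ with margin $r'$ such that

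$$t_{i+1}\ge t_i+1,\qquad x(t_i)\in K_j\ \text{ for all }i,\qquad u'(x(t))\ge c\ \text{ on }[t_1,t_N]. \tag{8}$$

For fixed $N$ and a fixed integer bound on $t_N-t_1$, the triples admitting such a solution form a closed set, by compactness. Hence $A_j$ is Borel, and so is

$$A_j'=\{(\theta',c):\ (\theta',c-1/m)\in A_j\ \text{ for all integers }m\ge1\}.$$

Both sets are preserved when $u'$ and $r'$ are increased. They therefore satisfy the hypothesis of Lemma 4.3 for the direction $h_j=(\varphi_j,\varphi_j)$.

**Lemma 4.5.** *Let $s>0$ and $\theta-sh_j\in\mathcal P$, and put $V=V(\theta)$. There is $\delta>0$ with the following property. If $c\in[V-\delta,V]$ and $(\theta-sh_j,c)\in A_j$, then system (1) with margin $r$ has a periodic solution with a $\delta/2$-free arc on which $u\ge c$ at all times.*

**Proof.** Let $K$ be the closed ball concentric with $U_j$ with three quarters of its radius, and put $\kappa=\min_K s\varphi_j>0$. Choose $0<\delta<\min\{1,\kappa/2\}$ so small that solutions starting in $K_j$ remain in $K$ for time $\delta$.

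Take a solution $x$ as in (8) for the parameters $\theta-sh_j$. It satisfies

$$\dot x+s\varphi_j(x)B\subset a_r(x)\ \text{ a.e.},\qquad u(x)\ge c+s\varphi_j(x).$$

Hence it solves (1) with margin $r$, and it has $\delta$-free arcs on the disjoint intervals $[t_i,t_i+\delta]$, $i<N$.

After shifting them to $[0,\delta]$, these arcs belong to a totally bounded subset of $C([0,\delta],R^n)$ that does not depend on $N$. So for large $N$ there are $i<l<N$ such that the arcs $x^1(t)=x(t_l+t)$ and $x^2(t)=x(t_i+t)$ differ by at most $\min\{\sigma,\delta^2/4\}$. Here $\sigma$ is given by Lemma 4.4. Put

$$y(t)=(1-t/\delta)\,x^1(t)+(t/\delta)\,x^2(t),\qquad 0\le t\le\delta.$$

This curve lies in the convex set $\Omega$. Its derivative differs from a convex combination of $\dot x^1$ and $\dot x^2$ by $(x^2-x^1)/\delta$, which has norm at most $\delta/4$. By Lemma 4.4, $y$ is a solution satisfying (2) with $\delta/2$. It joins $x(t_l)$ to $x(t_i+\delta)$. Together with the restriction of $x$ to $[t_i+\delta,t_l]$, it forms the required periodic solution. □

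## 5. Proofs of main theorems

### 5.1. Proof of Theorem 3.1

Let $\Theta$ be either of the two parameter sets. For a finite sum $g$ of functions $\varphi_i$ and a rational $\delta>0$, consider

$$A=\{(u,r,c)\in\Theta\times R:\ V(u-\delta g,r)\ge c\}.$$

This set is Borel by Lemma 4.1. It satisfies the hypothesis of Lemma 4.3 for each direction $(\varphi_j,0)$. There are countably many choices of $g$, $\delta$ and $j$, so typical $\theta=(u,r)$ satisfies (7) for all of them. Fix such a $\theta$. Call a function $g$ inactive if the direction $(g,0)$ is inactive at $\theta$.

We claim that a finite sum of inactive functions $\varphi_j$ is inactive. Suppose that a sum $g$ and a function $\varphi_j$ are inactive. Then $V(u-\delta g,r)=V$ for some rational $\delta>0$. By (7), there is $s>0$ such that

$$V(u-\delta g-s\varphi_j,r)\ge V.$$

By monotonicity, $g+\varphi_j$ is inactive. The claim follows by induction.

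Suppose that the balls $U_j$ with inactive $\varphi_j$ cover $\Omega$. Then finitely many of them cover $\Omega$, and the corresponding sum $g$ is inactive and positive on $\Omega$. This is impossible, because

$$V(u-sg,r)\le V-s\min_\Omega g<V\quad\text{for all }s>0.$$

Hence some $z\in\Omega$ belongs to no ball $U_j$ with inactive $\varphi_j$.

If $z\notin S$, then some complete maximin solution avoids a ball $U_j\ni z$. This solution shows that $\varphi_j$ is inactive, a contradiction. Thus $z\in S$, and in particular $u(z)\ge V$.

If $u(z)>V$, then $u\ge V+s$ on $U_j\cap\Omega$ for some $s>0$ and some $U_j\ni z$. In that case $u-s\varphi_j\ge V$ along every maximin solution, and again $\varphi_j$ is inactive. Thus $u(z)=V$.

The remaining assertions follow from Lemma 4.2, since an optimal solution eventually satisfies $u\ge V-\delta$ for each $\delta>0$. □

### 5.2. Proof of Theorem 3.2

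Typical $\theta=(u,r)\in\mathcal P$ satisfies the conclusions of Theorem 3.1. It also satisfies (7) for all pairs $(h_j,A_j)$ and $(h_j,A_j')$. Fix such a $\theta$.

Let $\mathcal J$ be the set of indices $j$ for which some complete maximin solution avoids $U_j$. By the definition of $S$, the interiors of the balls $K_j$, $j\in\mathcal J$, cover $\Omega\setminus S$. For $j\in\mathcal J$ the direction $h_j$ is inactive. Indeed, subtracting $sh_j$ with $0<s<\min r$ changes neither the system nor the utility along a solution that avoids $U_j$.

**(i)** Assume that no periodic optimal solution has a free arc. We prove (T).

Let $j\in\mathcal J$. If $(\theta,V)\in A_j$, then (7) gives $(\theta-sh_j,V)\in A_j$ for some $s>0$. Lemma 4.5 with $c=V$ then produces a periodic optimal solution with a free arc, contrary to the assumption.

Therefore $(\theta,V)\notin A_j$. This means that, for some $N_j$, no maximin solution visits $K_j$ at $N_j$ times whose successive differences are at least $1$. On a compact interval, choose the first visit, then the first visit at least one time unit later, and so on. This covers all visiting times by fewer than $N_j$ unit intervals. Hence every maximin solution spends time at most $N_j$ in $K_j$.

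The compact set $\{x\in\Omega:\operatorname{dist}(x,S)\ge\varepsilon\}$ is covered by finitely many balls $K_j$ with $j\in\mathcal J$. Adding the corresponding numbers $N_j$ gives (3).

Solutions are Lipschitz, so (3) implies that a maximin solution on $[0,\infty)$ converges to $S$. By Theorem 3.1 it has $P(x)=S$. Limits of its time shifts provide a complete solution in $S$ through each point of $S$. Since $u\ge V$ on $S$, every complete solution in $S$ is maximin, and hence is dense in $S$. Thus $S$ is minimal.

Now let $x$ be optimal, and fix $\varepsilon,T>0$. We claim that for all large $t$

$$\operatorname{meas}\{\tau\in[t,t+T]:\ \operatorname{dist}(x(\tau),S)\ge\varepsilon\}\le N(\varepsilon/2). \tag{9}$$

Suppose that (9) fails along a sequence $t_i\to\infty$. A subsequence of the shifts $x(t_i+\cdot)$ converges uniformly on $[0,T]$ to a maximin solution $y$. For large $i$ in this subsequence, the shifted set in (9) is contained in $\{\tau:\operatorname{dist}(y(\tau),S)\ge\varepsilon/2\}$. This contradicts (3).

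By (9), the upper limit of the ratio in (4) is at most $N(\varepsilon/2)/T$. Since $T$ is arbitrary, (4) follows.

**(ii)** Assume that a periodic optimal solution $\gamma$ has a $\delta$-free arc on $[0,\delta]$. Take a period larger than $\delta$. Let $\psi$ be the periodic piecewise affine function which equals $1$ at $\delta/2$ and vanishes outside $[0,\delta]$ within one period. For $y\in\Omega$ and $0<\eta<1$ put

$$\gamma_y(t)=\gamma(t)+\eta\,\psi(t)\,(y-\gamma(t))\in\Omega.$$

The differences $\gamma_y-\gamma$ and $\dot\gamma_y-\dot\gamma$ are $O(\eta)$, uniformly in $y$. By Lemma 4.4, for a fixed small $\eta$ all the curves $\gamma_y$ are periodic optimal solutions. At time $\delta/2$ they cover the set $(1-\eta)\gamma(\delta/2)+\eta\Omega$, which has non-empty interior.

A closed Lipschitz curve has Lebesgue measure zero in $R^n$ for $n\ge2$. So these solutions cannot all have the same orbit. Thus (F) holds and (T) fails.

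**(iii)** Assume (5), and let $x$ be optimal. Suppose that $P(x)$ contains a point outside $S$. This point lies in the interior of some $K_j$ with $j\in\mathcal J$. The solution $x$ visits $K_j$ at arbitrarily large times, and it eventually satisfies $u\ge V-1/m$ for each $m$. Hence $(\theta,V)\in A_j'$.

By (7), $(\theta-sh_j,V)\in A_j'$ for some $s>0$. Apply Lemma 4.5 with $c=V-1/m$. For all large $m$ it gives periodic solutions with $J\ge V-1/m$ and with $\delta/2$-free arcs, where $\delta$ does not depend on $m$. This contradicts (5).

Thus $P(x)\subset S$. The opposite inclusion is part of Theorem 3.1. □

### 5.3. Proof of Corollary 3.3

By Theorem 3.2 it is enough to exclude (F). Suppose that $\gamma$ is a periodic optimal solution with a $\delta$-free arc on $[0,\delta]$, and take a period $\tau>\delta$. Since $\gamma$ lies in $\operatorname{int}\Omega$, there is $\eta_0>0$ such that $\gamma(t)+\eta p\in\Omega$ for all $t$ and all $\eta\in[0,\eta_0]$. For these $\eta$ put

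$$\Phi(t,\eta)=\{\zeta\in[-L\eta,L\eta]:\ \dot\gamma(t)+\zeta p\in a_r(\gamma(t)+\eta p)\}.$$

For almost every $t$ these sets are non-empty, by (6) and the monotonicity of $r$. They are compact and convex, and $\Phi$ is bounded, measurable in $t$ and u.s.c. in $\eta$. Extend $\Phi$ to all real $\eta$ by projecting $\eta$ onto $[0,\eta_0]$. An inclusion with these properties has a solution through each initial point [6, §5].

Let $\eta(t)$ solve $\dot\eta\in\Phi(t,\eta)$ on $[\delta,\tau]$ with $\eta(\delta)=\eta_1>0$. If $\eta_1$ is small, then $|\dot\eta|\le L\eta$ gives

$$0<\eta_1\exp(-L\tau)\le\eta(t)\le\eta_1\exp(L\tau)<\eta_0.$$

Define $\eta$ on $[0,\delta]$ as the affine function with $\eta(0)=\eta(\tau)$ and $\eta(\delta)=\eta_1$, and extend it periodically.

The curve $\gamma+\eta p$ solves (1) on $[\delta,\tau]$ by construction. For small $\eta_1$ it solves (1) on $[0,\delta]$ by Lemma 4.4. Since $u$ is strictly increasing in the direction $p$,

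$$u(\gamma(t)+\eta(t)p)>u(\gamma(t))\ge V\quad\text{for all }t.$$

The left side is continuous and periodic, so $J(\gamma+\eta p)>V$. This contradicts the definition of $V$. □

## References

[1] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, Berlin, 1984.

[2] E. Burmeister and P.J. Hammond. Maximin paths of heterogeneous capital accumulation and the instability of paradoxical steady states. *Econometrica*, 45:853–870, 1977.

[3] D.A. Carlson, A.B. Haurie, and A. Leizarowitz. *Infinite Horizon Optimal Control: Deterministic and Stochastic Systems*. Springer, Berlin, 2nd edition, 1991.

[4] J.P.R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.*, 13:255–260, 1972.

[5] F. Colonius and W. Kliemann. *The Dynamics of Control*. Birkhäuser, Boston, 2000.

[6] K. Deimling. *Multivalued Differential Equations*. De Gruyter, Berlin, 1992.

[7] A.F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, Dordrecht, 1988.

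[8] Z. Hao, I. Koval, and Z. Li. Prevalence of the periodicity of maximizing measures. arXiv:2611.34744, 2026.

[9] B.R. Hunt, T. Sauer, and J.A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27:217–238, 1992.

[11] A.S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

[12] M.A. Mamedov. Asymptotical optimal paths in models with environment pollution being taken into account (in Russian). *Optimization (Novosibirsk)*, 36(53):101–112, 1985.

[13] M.A. Mamedov and S. Pehlivan. Statistical cluster points and turnpike theorem in nonconvex problems. *J. Math. Anal. Appl.*, 256:686–693, 2001.

[14] M. Mammadov and R.J. Evans. Turnpike theorem for terminal functionals in infinite horizon optimal control problems. *J. Math. Anal. Appl.*, 2015. doi:10.1016/j.jmaa.2015.03.048.

[15] R. Mañé. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity*, 9:273–310, 1996.

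[16] C.G. Moreira. On the minima of Markov and Lagrange dynamical spectra. arXiv:1711.01565, 2017.

[17] I.D. Morris. Prevalent uniqueness in ergodic optimisation. *Proc. Amer. Math. Soc.*, 149:1631–1639, 2021.

[18] J.E. Spingarn and R.T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4:425–430, 1979.

[19] A.J. Zaslavski. *Turnpike Properties in the Calculus of Variations and Optimal Control*. Springer, New York, 2006.

[20] $C^2$-generic periodicity and hyperbolicity of Aubry sets. Preprint, arXiv:2612.20702, 2026.
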